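\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\p}{{\bf p}}
\newcommand{\g}{{\bf g}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{A Note on Ensembles with Gaussian Functional Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tucci and Vega gave a formula for $\E[\Tr f({\bf HAH^*})]$ when ${\bf H}$ is an $n\times n$ complex Gaussian matrix. We study all the random matrices that satisfy this formula for every positive definite ${\bf A}$ and every $f$. For fixed $\rho>0$ and $n\to\infty$, the variance of their mutual information $\log\det({\bf I}+\rho{\bf HH^*}/n)$ is at most $\frac1{16}\log^2(1+4\rho)+o(1)$. We construct ensembles that satisfy the formula exactly and attain this bound for every $\rho$. Their centered mutual information converges in law to $\pm\frac14\log(1+4\rho)$ with a fair sign. In each fixed dimension $n\ge2$ we also find the continuous functions of polynomial growth for which the formula determines the variance, and all the diversity--multiplexing curves (at non-integer gains) that it allows.
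\end{abstract}

\maketitle

\section{Introduction}

\noindent Since the work of Telatar \cite{Tel}, random matrices have been the basic tool for the analysis of multiple antenna systems \cite{TV}. A MIMO channel with $n$ antennas on each side is described by
$$
{\bf y}={\bf Hu}+{\bf n},
$$
where ${\bf H}$ is a random $n\times n$ complex matrix and ${\bf n}$ is standard Gaussian noise. A Gaussian input with covariance ${\bf A}$ achieves the ergodic rate $\E[\log\det({\bf I}+{\bf HAH^*})]$, and the minimum mean square error (MMSE) of a linear receiver is governed by $\Tr({\bf I}+{\bf HAH^*})^{-1}$. In the Rayleigh model ${\bf H}$ is the matrix ${\bf G}$ with independent standard complex Gaussian entries.

\vspace{0.1cm}
\noindent Tucci and Vega \cite{source} expressed $\E[\Tr f({\bf GAG^*})]$ as a sum of $n$ ratios of determinants. Their proof uses the Gaussian law only through the averages of the Schur polynomials of hook shape. This suggests two questions. How far can the Gaussian hypothesis be weakened? And under the weakest hypothesis, how far does the conclusion extend beyond the mean?

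We say that ${\bf H}$ has \emph{Gaussian averages} if
\begin{equation}\label{def}
\E\big[\Tr f({\bf HAH^*})\big]=\E\big[\Tr f({\bf GAG^*})\big]
\end{equation}
for every positive definite ${\bf A}$ and every bounded continuous $f$. The two mean eigenvalue distributions then coincide, so this says precisely that ${\bf H}$ satisfies the formula of \cite{source}. We will see that it also says that ${\bf H}$ has the Rayleigh ergodic rate for every input covariance. We assume $n\geq2$ throughout.

\vspace{0.1cm}
\noindent For Gaussian channels much more than the mean is known. Exact eigenvalue densities and capacity statistics were obtained in \cite{SM,SMM,Shin}. As $n\to\infty$, the centered variable $\log\det({\bf I}+\rho{\bf GG^*}/n)$ is asymptotically normal \cite{Sen,HKLNP}, with variance
\begin{equation}\label{VG}
-\log(1-q^2),\qquad\text{where}\quad q=\frac{\sqrt{1+4\rho}-1}{\sqrt{1+4\rho}+1}.
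\end{equation}
This grows like $\frac12\log\rho$. The outage exponents were found by Zheng and Tse \cite{ZT}.

The closest earlier work we know on the converse problem is due to Mitra \cite{Mitra}, who showed that a random matrix whose quadratic forms are all chi-square need not be Wishart. That is the real analogue of (\ref{def}) for ${\bf A}$ of rank one only. Within the class of orthogonal polynomial ensembles, the hook averages do determine all Schur averages \cite{BOS}. Ensembles that imitate other families of random matrix statistics were constructed in \cite{Tao,LR}.

\vspace{0.1cm}
\noindent Our main result, Theorem \ref{main}, is that under (\ref{def}) the largest possible limiting variance of the mutual information is exactly
$$
\tfrac1{16}\log^2(1+4\rho).
$$
The upper bound is short. The main work is to construct ensembles that attain it while satisfying (\ref{def}) with no error in each dimension. They are invariant under unitary multiplication on both sides; we do not require independent entries. To our knowledge neither the bound nor the examples have appeared before.

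\vspace{0.1cm}
\noindent Section \ref{prelim} contains preliminaries. In Section \ref{averages} we characterize (\ref{def}) and show that it fixes the first three moments of the MMSE. Among continuous $f$ of polynomial growth, it fixes the variance only for the linear fractional ones. Section \ref{fluct} proves the main theorem. In Section \ref{outage} we describe, at non-integer multiplexing gains, all the tradeoff curves compatible with (\ref{def}).

\section{Schur Polynomials and Interpolation Preliminaries}\label{prelim}

\noindent We write ${\bf W}={\bf H^*H}$, so that ${\bf HAH^*}$ and ${\bf AW}$ have the same eigenvalues. Let $\pi_\lambda$ be the irreducible polynomial representation of $GL_n$ whose character is the Schur polynomial $s_\lambda$. A \emph{hook} is a partition $(m-k,1^k)$ with at most $n$ rows. We use the identities (see \cite{Mac})
\begin{equation}\label{schur}
\begin{gathered}
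\Tr({\bf M}^m)=\sum_{k=0}^{\min(m,n)-1}(-1)^ks_{(m-k,1^k)}({\bf M}),\\
\int s_\lambda({\bf AUDU^*})\,d{\bf U}=\frac{s_\lambda({\bf A})s_\lambda({\bf D})}{s_\lambda({\bf I})},
\end{gathered}
\end{equation}
where $d{\bf U}$ is Haar measure on the unitary group. By Pieri's rule, $\wedge^j\otimes\mathrm{Sym}^k$ is a sum of hook representations when $j+k\ge1$. The products $e_jh_k$ of an elementary and a complete symmetric polynomial span the same space as $1$ and the hook Schur polynomials.

\vspace{0.1cm}
\noindent Let $w(t)=e^{-t}$ on $[0,\infty)$. We identify densities with measures. The orthonormal polynomials of $w$ are $p_m=(-1)^mL_m$, where $L_m$ is the Laguerre polynomial, and
\begin{equation}\label{rec}
tp_m=(m+1)p_{m+1}+(2m+1)p_m+mp_{m-1}.
\end{equation}
Put $\p=(p_0,\ldots,p_{n-1})^T$ and $K=|\p|^2$. The mean eigenvalue density of ${\bf G^*G}$ is $Kw$, with total mass $n$. The following facts about $L_m$ are classical \cite{Sz}.

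We have $|L_m|\le e^{t/2}$ and $L_m=L_m'-L_{m+1}'$. Hence $|L'_m|\le me^{t/2}$ and, by telescoping, $(Kw)'=-(L_n')^2w\le0$. By the Plancherel--Rotach formula \cite[Theorem 8.22.8]{Sz}, $p_{n-1}(4n)^2e^{-4n}$ is of order $n^{-2/3}$. Therefore, with an absolute constant $c>0$,
\begin{equation}\label{Kb}
Kw\le n\ \text{ on }[0,\infty),\qquad Kw\ge c/n\ \text{ on }[0,4n].
\end{equation}
The zeros $y$ of $p_n$ lie in $[1/n,4n-2]$, and the formula for the Gauss--Laguerre weights gives
\begin{equation}\label{last}
p_{n-1}(y)^2/K(y)=y/n^2\ge n^{-3}.
\end{equation}

We call a positive measure $v$ a \emph{quadrature} if $\int\p\p^Tdv={\bf I}$, that is, if it has the moments of $w$ up to order $2n-2$. Let ${\bf J}$ be the $n\times n$ Jacobi matrix of (\ref{rec}), let ${\bf e}$ be the last basis vector, and put ${\bf J}_\tau={\bf J}+\tau{\bf ee}^T$. Then
\begin{equation}\label{Jt}
(t-{\bf J}_\tau)\p(t)=\big(np_n(t)-\tau p_{n-1}(t)\big){\bf e}.
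\end{equation}
The eigenvalues $y_1<\dots<y_n$ of ${\bf J}_\tau$ are thus the zeros of $np_n-\tau p_{n-1}$, and the vectors ${\bf u}_i=\p(y_i)/|\p(y_i)|$ form an orthonormal basis. The spectral measure of ${\bf J}_\tau$ at the first basis vector is the quadrature $v_\tau=\sum_i\delta_{y_i}/K(y_i)$.

\vspace{0.1cm}
\noindent A \emph{configuration} is a tuple $X=(x_1,\ldots,x_n)$ of distinct points of $[0,\infty)$. Let $\LL_XF=\sum_iF(x_i)\ell_i$ be the Lagrange interpolant of $F$ at $X$. A polynomial $Q$ of degree less than $n$ is written $Q=\vec Q\cdot\p$. To a measure $\sigma$ on configurations we attach the $\R^n$-valued measure
$$
\kappa[\sigma]=\int\sum_{i=1}^n\vec\ell_i\,\delta_{x_i}\;\sigma(dX).
$$
Thus $\int F\,d\kappa[\sigma]$ is the coefficient vector of $\int\LL_XF\,d\sigma$. For all the measures to which we apply $\kappa$, these integrals converge absolutely when $F$ has polynomial growth. Two properties are immediate. The measure $\p\cdot\kappa[\sigma]$ is the mean counting measure of $X$. If $\deg Q<n$, then $\int Q\,d\kappa[\sigma]$ is $\vec Q$ times the mass of $\sigma$. For a function $\g:[0,\infty)\to\R^n$ we set
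$$
\|\g\|=\operatorname*{ess\,sup}_{t\ge0}\frac{|\g(t)|}{|\p(t)|\,w(t)}.
$$

The next lemma is the biorthogonal form of the identity of Ermakov and Zolotukhin \cite{EZ}; see also \cite{KL}.

\begin{lemma}\label{EZ}
Let ${\bf k}=(k_0,\ldots,k_{n-1})^T$ be signed measures with finite moments such that $\Gamma=\int{\bf k}(dt)\,\p(t)^T$ is invertible. Then
$$
\sigma_{\bf k}=\frac{\det\big(p_a(x_i)\big)\det\big(k_a(dx_i)\big)}{n!\,\det\Gamma}
$$
has mass one, and $\kappa[\sigma_{\bf k}]=\Gamma^{-1}{\bf k}$.
\end{lemma}

\begin{proof}
Replacing ${\bf k}$ by $\Gamma^{-1}{\bf k}$, we may assume that $\Gamma={\bf I}$. By Cramer's rule, $\det(p_a(x_i))$ times the coefficient of $p_m$ in $\LL_XF$ is the same determinant with $p_m$ replaced by $F$. By Andr\'eief's identity, the integral of this coefficient is the determinant of the identity matrix with column $m$ replaced by $\int F\,d{\bf k}$. This equals $\int F\,dk_m$. Taking $F=1$ gives the mass.
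\end{proof}

For a quadrature $v$ on $[0,\infty)$ we get a probability measure $\mu_v=\sigma_{\p v}$ with $\kappa[\mu_v]=\p v$. In particular $\mu=\mu_w$ is the eigenvalue law of ${\bf G^*G}$.

\begin{lemma}\label{lift}
Let $X$ have law $\sigma$, and let ${\bf H}={\bf U}\,\mathrm{diag}(\sqrt{x_i})\,{\bf V}$ with independent Haar unitaries ${\bf U},{\bf V}$. If $\sigma$ and $\mu$ have the same hook Schur averages, then ${\bf H}$ has Gaussian averages. This is the case whenever $\kappa[\sigma]=\p w$.
\end{lemma}

\begin{proof}
By (\ref{schur}), the mean eigenvalue distributions of ${\bf HAH^*}$ and ${\bf GAG^*}$ have the same moments. The second has exponential tails, so they are equal. For the last statement, Cramer's rule shows that the coefficient of $t^{n-1-k}$ in $\LL_X(t^{m+n-1-k})$ is $(-1)^ks_{(m-k,1^k)}(X)$. This is the row replacement used in \cite{source}.
\end{proof}

\begin{lemma}\label{rare}
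Let $\sigma$ be a symmetric measure with $0\le\sigma\le\mu$, and let $S\subset[0,\infty)$. Suppose that, for a given $t$, the density of $\sigma$ at $(t,Z)$ vanishes unless some coordinate of $Z$ lies in $S$. Then
$$
|\kappa[\sigma](t)|\le|\p(t)|\,w(t)\Big(n\int_SKw\Big)^{1/2}.
$$
\end{lemma}

\begin{proof}
Put $P_Z(t)=\prod_{z\in Z}(t-z)$ and write $\mu=n^{-1}P_Z(t)^2w(t)\,dt\,\omega(dZ)$. Then $\int P_Z(t)^2d\omega=K(t)$, and the law of $Z$ under $\mu$ is $n^{-1}|\vec P_Z|^2\omega$. The Lagrange polynomial of the node $t$ is $P_Z/P_Z(t)$, so
$$
|\kappa[\sigma](t)|\le w(t)\int_{Z\cap S\ne\emptyset}|P_Z(t)|\,|\vec P_Z|\,d\omega.
$$
Now use the Cauchy--Schwarz inequality and $\mu(Z\cap S\neq\emptyset)\le\int_SKw$.
\end{proof}

\section{Ensembles with Gaussian Averages}\label{averages}

\noindent We begin with the weakest hypothesis under which the formula of \cite{source} holds. The \emph{Gaussian value} of an expectation is its value for ${\bf H}={\bf G}$.

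\begin{theorem}\label{char}
The following are equivalent.
\begin{itemize}
\item[(a)] ${\bf H}$ has Gaussian averages.
\item[(b)] $\E[\log\det({\bf I}+{\bf HAH^*})]$ has its Gaussian value for all positive definite ${\bf A}$.
\item[(c)] $\E[\pi_\lambda({\bf W})]$ exists and has its Gaussian value for every hook $\lambda$.
\end{itemize}
If they hold, then for all positive definite ${\bf A}$, $x\ge0$ and $y\in\R$,
\begin{equation}\label{ratio}
\E\Big[\frac{\det({\bf I}+y{\bf AW})}{\det({\bf I}+x{\bf AW})}\Big]\quad\text{has its Gaussian value.}
\end{equation}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Conversely, differentiating the rate at $s{\bf A}$ in $s$ gives the Stieltjes transform of the mean eigenvalue distribution.

By (\ref{schur}), $\Tr({\bf AW})^m$ is the alternating sum of $\Tr[\pi_\lambda({\bf A})\pi_\lambda({\bf W})]$ over the hooks of size $m$. So (c) gives the Gaussian moments, which imply (a) as in Lemma \ref{lift}. The matrix coefficients of inequivalent irreducible representations are linearly independent, and the positive definite matrices are Zariski dense in $GL_n$. Hence the same identity shows that (a) implies (c).

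Finally, $\det({\bf I}+x{\bf AW})^{-1}$ is the average of $e^{-x{\bf z^*Wz}}$ over a complex Gaussian vector ${\bf z}$ with covariance ${\bf A}$. Fix ${\bf z}$ and $j$. The moments of the positive measure $S\mapsto\E[e_j({\bf AW});\,{\bf z^*Wz}\in S]$ are expectations of matrix coefficients of $\wedge^j\otimes\mathrm{Sym}^k$, so they have their Gaussian values by (c). For ${\bf H}={\bf G}$ this measure has exponential tails, so the two measures agree. Integrating $e^{-xt}$, averaging over ${\bf z}$ and summing against $y^j$ gives (\ref{ratio}).
\end{proof}

\begin{theorem}\label{mob}
Let $f:[0,\infty)\to\R$ be continuous and of polynomial growth. The variance of $\Tr f({\bf HAH^*})$ has its Gaussian value for every positive definite ${\bf A}$ and every ${\bf H}$ with Gaussian averages if and only if $f(t)=(at+b)/(ct+d)$. In that case the third moment also has its Gaussian value.
\end{theorem}

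\begin{proof}
Let ${\bf Y}=({\bf I}+{\bf AW})^{-1}$. For small $x,y$,
$$
\sum_{j,k}y^jx^ke_j({\bf Y})h_k({\bf Y})=\frac{\det((1+y){\bf I}+{\bf AW})}{\det((1-x){\bf I}+{\bf AW})}.
$$
By (\ref{ratio}), every $\E[e_j({\bf Y})h_k({\bf Y})]$ has its Gaussian value. By Theorem \ref{char}(c), the same holds with ${\bf AW}$ in place of ${\bf Y}$. Since $e_1^2=e_1h_1$ and $e_1^3=e_1h_2+e_2h_1$, the first three moments of both traces have their Gaussian values. After rescaling ${\bf A}$, this covers every linear fractional $f$ that is continuous on $[0,\infty)$.

For the converse, take distinct positive $x_1,\ldots,x_4$ and put $P(t)=\prod_{i\le4}(t-x_i)$. Let $[F]=\sum_iF(x_i)/P'(x_i)$ be the divided difference, and set
$$
\omega_{ij}=\frac{(x_i-x_j)^2}{P'(x_i)P'(x_j)},\qquad B(F)=\sum_{i<j}\omega_{ij}F(x_i)F(x_j)=[F][t^2F]-[tF]^2.
$$
Then $\sum_j\omega_{ij}=0$. Moreover, $B(F)=0$ if and only if $[(ct+d)F]=[t(ct+d)F]=0$ for some $(c,d)\ne0$. This says that $(ct+d)F$ agrees with an affine function at the four points.

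If $f$ is not linear fractional, then $1,t,f,tf$ are linearly independent, so we can choose the points with $B(f)\neq0$. Add further distinct positive points $x_5,\ldots,x_{n+2}$ and let
$$
\nu=\sum_{i<j\le4}\omega_{ij}\,\delta_{(x_i,x_j,x_5,\ldots,x_{n+2})}.
$$
Since $B\big((1+yt)/(1-xt)\big)=0$, the measure $\nu$ annihilates every $e_jh_k$. It also annihilates $\sum f(x_i)$, while $\int(\sum f(x_i))^2d\nu=2B(f)$. Average $\nu$ over a small box of values of $(x_1,\ldots,x_{n+2})$. The resulting $\bar\nu$ has a bounded density, supported where the density of $\mu$ is bounded below. For small $\epsilon>0$, Lemma \ref{lift} applies to the probability measure $\mu+\epsilon\bar\nu$, and the variance at ${\bf A}={\bf I}$ has changed.
\end{proof}

The perturbation just used is very small. To build ensembles far from the Gaussian one, we need to turn approximate solutions of $\kappa[\sigma]=\p w$ into exact ones. The next lemma does so with only a polynomial loss in $n$.

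\begin{lemma}\label{correct}
There is an absolute constant $c>0$, and for each $n$ a symmetric measure $\sigma_0$ with $2^{-n-1}\mu\le\sigma_0\le2^n\mu$, with the following property. Suppose that $\|\g\|\le cn^{-19}$ and $\int\g\,\p^Tdt=0$. Then there is a positive measure $\sigma_\g$ such that
$$
\kappa[\sigma_0+\sigma_\g]=\p w+\g.
$$
It is carried by configurations with at least $n-1$ coordinates in $[1/n,4n]$, and $\sigma_0+\sigma_\g$ has mass one.
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute.

\emph{Step 1: moving one node.} Fix $\tau$, let $Y=(y_1,\ldots,y_n)$ be the spectrum of ${\bf J}_\tau$, and let $Z_i$ be $Y$ without $y_i$. The polynomial $\phi_i={\bf u}_i\cdot\p$ vanishes exactly on $Z_i$. Given ${\bf h}$ with $\|{\bf h}\|<\infty$ and $\int{\bf h}\,\p^Tdt=0$, put $k_i=\phi_iw+{\bf u}_i\cdot{\bf h}$ and
$$
R(\tau,{\bf h})=\sum_{i=1}^nk_i(t)\phi_i(t)\,dt\otimes\delta_{Z_i}.
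$$
Newton's interpolation formula reads
$$
\phi_i(t)\,\LL_{(t,Z_i)}F=\phi_i(t)\,\LL_{Z_i}F+\big(F(t)-\LL_{Z_i}F(t)\big)\,\phi_i .
$$
Also, $\int k_iQ\,dt=Q(y_i)/\phi_i(y_i)$ whenever $\deg Q<n$. Integrating Newton's formula against $k_i$, and comparing with the case $t=y_i$, we get
$$
\int k_i(t)\phi_i(t)\,\LL_{(t,Z_i)}F\,dt=\LL_YF+\Big(\int k_iF\,dt-\frac{F(y_i)}{\phi_i(y_i)}\Big)\phi_i.
$$
Now $\LL_YF=\sum_iF(y_i)\phi_i/\phi_i(y_i)$ has coefficient vector $\int F\p\,dv_\tau$. Summing over $i$ gives
\begin{equation}\label{kR}
\kappa[R(\tau,{\bf h})]=\p w+{\bf h}+(n-1)\p v_\tau.
\end{equation}
The measure $R(\tau,{\bf h})$ is positive if $|{\bf h}|\le w\min_i|\phi_i|$.

\emph{Step 2: estimates on the nodes.} The derivative of $\p\sqrt w$ has length at most $n^{3/2}$. At two eigenvalues of ${\bf J}$ this function takes orthogonal values, of length $\gtrsim n^{-1/2}$ by (\ref{Kb}). So the eigenvalue gaps of ${\bf J}$ are $\gtrsim n^{-2}$.

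Let $\theta=c_0n^{-4}$ with $c_0$ small, and let $0\le\tau\le3\theta$. The eigenvalues move to the right by at most $3\theta$ and stay in $[1/n,4n]$. The unit eigenvectors move by $O(\theta n^2)$. By (\ref{last}),
\begin{equation}\label{speed}
dy_i/d\tau=({\bf u}_i\cdot{\bf e})^2\ge n^{-3}/4.
\end{equation}
Put $\Theta_1=[0,\theta]$ and $\Theta_2=[2\theta,3\theta]$. Let $\mathcal N_k$ be the set of points within $\theta n^{-3}/10$ of some $y_i(\tau)$ with $\tau\in\Theta_k$. By (\ref{speed}) and the gap bound, $\mathcal N_1$ and $\mathcal N_2$ are disjoint. Their total length is at most $4n\theta$, so
\begin{equation}\label{half}
\int_{\mathcal N_1\cup\mathcal N_2}Kw\le1/2.
\end{equation}
By (\ref{Jt}), $(t-y_i)\phi_i(t)/({\bf u}_i\cdot{\bf e})$ does not depend on $i$. For $\tau\in\Theta_k$ and $t\notin\mathcal N_k$ it follows that $|\phi_j(t)/\phi_i(t)|\le2n^{3/2}(1+40n^4/\theta)$. Since $K=\sum_j\phi_j^2$, for such $\tau$ and $t$ we have
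\begin{equation}\label{low}
|\p(t)|\lesssim n^{10}\min_i|\phi_i(t)|.
\end{equation}
Let $\bar v$ be the average of $v_\tau$ for $\tau$ uniform on $\Theta_1\cup\Theta_2$. By (\ref{speed}) and (\ref{Kb}), its density satisfies $\bar v\le2n^3(\theta K)^{-1}1_{[0,4n]}\lesssim n^8w$.

\emph{Step 3: splitting $\g$.} Let $S=[0,\infty)\setminus(\mathcal N_1\cup\mathcal N_2)$, and put $\Gamma=\int_S\p\p^Tw$ and $\Gamma_1=\int_{\mathcal N_1}\g\,\p^T$. By (\ref{half}), $\Gamma\ge{\bf I}/2$ and $\Gamma_1$ has operator norm at most $\|\g\|/2$. Define
$$
\g_2=\g1_{\mathcal N_1}-\Gamma_1\Gamma^{-1}\p w1_S,\qquad\g_1=\g-\g_2.
$$
Then $\g_k$ vanishes on $\mathcal N_k$, $\int\g_k\p^T=0$ and $\|\g_k\|\le2\|\g\|$.

Let $\eta=c_1n^{-9}$ with $c_1$ small. For $\tau\in\Theta_k$ consider $R(\tau,2\g_k/\eta)$. By (\ref{low}) it is positive when $c$ is small enough. Let $\sigma_\g$ be $\eta$ times its average over $\Theta_1\cup\Theta_2$. By (\ref{kR}),
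$$
\kappa[\sigma_\g]=\eta\,\p w+\g+\eta(n-1)\p\bar v.
$$
For $c_1$ small, $v=\big((1-\eta)w-\eta(n-1)\bar v\big)/(1-n\eta)$ is a quadrature with $w/2\le v\le2w$, and it does not depend on $\g$. The measure $\sigma_0=(1-n\eta)\mu_v$ has the required properties.
\end{proof}

\section{Fluctuations of the Mutual Information}\label{fluct}

\noindent For a sequence ${\bf H}_n$ of $n\times n$ random matrices and $\rho>0$, put
$$
\mathcal I_n(\rho)=\log\det\Big({\bf I}+\frac\rho n{\bf H}_n{\bf H}_n^*\Big),\qquad\chi(\rho)=\frac14\log(1+4\rho)=\artanh q,
$$
with $q$ as in (\ref{VG}).

\begin{theorem}\label{main}
\textup{(i)} If every ${\bf H}_n$ has Gaussian averages, then for every $\rho>0$
$$
\limsup_{n\to\infty}\Var\,\mathcal I_n(\rho)\le\frac1{16}\log^2(1+4\rho).
$$
\textup{(ii)} There is a sequence ${\bf H}_n$ with Gaussian averages, invariant under left and right unitary multiplication, such that $\Var\,\mathcal I_n(\rho)$ converges to this bound for every $\rho>0$. For this sequence, $\mathcal I_n(\rho)-\E\,\mathcal I_n(\rho)$ converges in law to $\frac12(\delta_{\chi(\rho)}+\delta_{-\chi(\rho)})$.
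\end{theorem}

The construction starts from a fair choice between two deterministic spectra, the nodes of the quadratures $v_+=v_{\tau}|_{\tau=n}$ and $v_-=v_\tau|_{\tau=-n}$. We repair its first moments, damp the higher ones by smoothing, and remove what is left with Lemma \ref{correct}.

We need two more lemmas. Both use the matrices
$$
M(\xi)=\begin{pmatrix}\xi&-1\\1&0\end{pmatrix}.
$$
The entries of $M(\xi)^l$ are, up to sign, Chebyshev polynomials of the second kind at $\xi/2$. Hence $M(\xi)^l$ has operator norm at most $2(l+1)$ when $|\xi|\le2$.

\begin{lemma}\label{growth}
For every $\beta>1$ there are $b>4$ and $C$ such that, for all large $n$, all $m\ge n$ and $0\le t\le bn$,
$$
|p_m(t)|\le C\beta^{m-n}\big(|p_{n-1}(t)|+|p_{n-2}(t)|\big).
$$
\end{lemma}

\begin{proof}
Fix $l$ with $2l+3\le\beta^l$. For indices $m\ge n-1$, any $l$ consecutive transfer matrices of (\ref{rec}) are within $O(b-4)+O(l/n)$ of a single $M(\xi)$ with $|\xi|\le2$. If $b$ is close to $4$ and $n$ is large, their product has norm at most $\beta^l$. Split the full product into such blocks and one shorter block.
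\end{proof}

The reflected Jacobi matrix in the next proof is the device behind the averaged Gauss rules of Laurie and Spalevi\'c \cite{Laurie,Spa}.

\begin{lemma}\label{mirror}
The measures $v_\pm$ are supported in $[0,4n]$. Fix $b>4$ and $0<\delta<1$, and put $j=\lceil\log^2n\rceil$ and $N=n+j$. For all large $n$ there is a quadrature $v_*$ on $[0,bn]$ such that
$$
\tfrac{1-\delta}2\,v_++\tfrac{1-\delta}2\,v_-+\delta v_*
$$
has the moments of $w$ up to order $2N-1$.
\end{lemma}

\begin{proof}
Let $w^\sharp=|u|e^{-u^2}du$ on $\R$, whose image under $u\mapsto u^2$ is $w$. Its orthonormal polynomials satisfy $u\psi_k=\alpha_{k+1}\psi_{k+1}+\alpha_k\psi_{k-1}$ with $\alpha_k=\sqrt{\lceil k/2\rceil}$. Let ${\bf B}$ be the Jacobi matrix on the sites $0,\ldots,4n-2$ with zero diagonal and off-diagonal entries
$$
\alpha_1,\ldots,\alpha_{2n-1},\alpha_{2n-1},\ldots,\alpha_1.
$$
Let $v^\sharp$ be its spectral measure at site $0$, which is supported in $|u|\le2\sqrt n$. On the even sites, ${\bf B}^2$ consists of ${\bf J}$ and its mirror image, joined by the entry $n$. It acts as ${\bf J}+n{\bf ee}^T$ on symmetric vectors and as ${\bf J}-n{\bf ee}^T$ on antisymmetric ones. So the image of $v^\sharp$ is $\tilde v=(v_++v_-)/2$, which proves the first claim.

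The orthonormal polynomials $\tilde\psi_k$ of $v^\sharp$ equal $\psi_k$ for $k\le2n-1$. For the next $2j+1$ steps, the transfer matrices of both recurrences are $M(u/\sqrt n)+O(j/n)$ on $|u|\le2\sqrt n$. Expand their products around the powers of $M(u/\sqrt n)$. The terms with $l\ge1$ error factors contribute at most $Cj(Cj^3/n)^l$. Hence $\psi_k-\tilde\psi_k$ has norm $O(j^4/n)$ in $L^2(v^\sharp)$ for $2n\le k\le2N$. Consequently $\int Q^2dv^\sharp=(1+o(1))\int Q^2dw^\sharp$, uniformly over $\deg Q\le2N$.

Define the linear functional $\Lambda=(w-(1-\delta)\tilde v)/\delta$ on polynomials. Taking $Q=P(u^2)$ and $Q=uP(u^2)$ gives, uniformly over $\deg P<N$,
$$
\Lambda(P^2)=(1+o(1))\int P^2w,\qquad\Lambda(tP^2)=(1+o(1))\int tP^2w.
$$
By (\ref{rec}), $\int tP^2w\le4N\int P^2w$. So $0<\Lambda(tP^2)<bn\Lambda(P^2)$ for large $n$ and $P\neq0$. The $N$-point Gauss rule $v_*$ of $\Lambda$ therefore has positive weights and nodes in $(0,bn)$. It agrees with $\Lambda$ up to degree $2N-1$. Since $\Lambda$ agrees with $w$ up to degree $2n-2$, it is a quadrature.
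\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the upper bound.} Let $Y_n=\mathcal I_n-\E\,\mathcal I_n$. By (\ref{def}) and (\ref{ratio}), both $\E\,e^{Y_n}$ and $\E\,e^{-Y_n}$ have their Gaussian values. In the Gaussian case $Y_n$ is asymptotically normal with variance (\ref{VG}) \cite{HKLNP}. It is also a $\sqrt\rho$-Lipschitz function of ${\bf G}$ in the Hilbert--Schmidt norm, so it is sub-Gaussian uniformly in $n$. Therefore
\begin{equation}\label{cosh}
\E\,e^{\pm Y_n}\longrightarrow(1-q^2)^{-1/2}=\cosh\chi.
\end{equation}
Since $x\mapsto\cosh\sqrt x$ is strictly convex, the function
$$
\Psi(y)=\cosh y-\cosh\chi-\frac{\sinh\chi}{2\chi}(y^2-\chi^2)
$$
is nonnegative and vanishes only at $\pm\chi$. By (\ref{cosh}),
$$
0\le\E\,\Psi(Y_n)=\frac{\sinh\chi}{2\chi}\big(\chi^2-\Var\,Y_n\big)+o(1).
$$
This proves (i). It also shows that if $\Var\,Y_n\to\chi^2$, then $|Y_n|\to\chi$ in probability. The two signs then have limiting probability $1/2$, because $Y_n$ is centered and bounded in $L^2$. It remains to construct ensembles with $\liminf\Var\,Y_n\ge\chi^2$.

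\emph{Step 2: smoothing.} Fix $r,\delta\in(0,1)$. Choose $\beta>1$ with $r\beta^2<1$, take $b$ from Lemma \ref{growth}, and take $v_*$ from Lemma \ref{mirror}. Constants may now depend on $r$ and $\delta$, but not on $n$. The quantity
$$
\gamma=\int_{bn}^\infty Kw\le n\,\PP\big(\lambda_{\max}({\bf G^*G})>bn\big)
$$
is exponentially small in $n$, by Gaussian concentration of the largest singular value around $2\sqrt n$.

The Hille--Hardy formula \cite{Sz} states that
\begin{align*}
T(x,t)&:=w(t)\sum_{m\ge0}r^mp_m(x)p_m(t)\\
&=\frac{e^{-(t+rx)/(1-r)}}{1-r}\sum_{l\ge0}\frac1{l!^2}\Big(\frac{rxt}{(1-r)^2}\Big)^l.
\end{align*}
By the Cauchy--Binet formula, $\det(T(x_i,t_l))\ge0$ for increasing nonnegative tuples. For $v\in\{v_+,v_-,v_*\}$ and $a<n$, put $c^v_{am}=\int p_ap_m\,dv$ and
\begin{equation}\label{kv}
\begin{split}
k_a^v(t)&=r^{-a}\int p_a(x)T(x,t)\,v(dx)\\
&=w(t)\Big(p_a(t)+\sum_{m\ge n}r^{m-a}c^v_{am}p_m(t)\Big).
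\end{split}
\end{equation}
By Andr\'eief's identity, $\det(k^v_a(t_i))\ge0$ for increasing tuples.

Since $v$ is a quadrature on $[0,bn]$, Lemma \ref{growth} and the Cauchy--Schwarz inequality give
\begin{equation}\label{cam}
|c^v_{am}|\le C\beta^{m-n}\qquad(m\ge n).
\end{equation}
Thus $k^v_a/w$ has norm at most $C$ in $L^2(w)$. Let $\tilde{\bf k}^v={\bf k}^v1_{[0,bn]}$. Using Lemma \ref{growth} again, $\|\tilde{\bf k}^v\|\le C$. The entries of $\int\tilde{\bf k}^v\p^T-{\bf I}=-\int_{bn}^\infty{\bf k}^v\p^T$ are $O(\sqrt\gamma)$. For large $n$, Lemma \ref{EZ} applied to $\tilde{\bf k}^v$ therefore gives a probability measure $\sigma^v$ with
\begin{equation}\label{trunc}
\|\kappa[\sigma^v]-\tilde{\bf k}^v\|\le Cn\sqrt\gamma.
\end{equation}

\emph{Step 3: the exact ensemble.} Put
$$
\hat\sigma=\tfrac{1-\delta}2\sigma^{v_+}+\tfrac{1-\delta}2\sigma^{v_-}+\delta\sigma^{v_*}.
$$
By Lemma \ref{mirror}, the same combination of the numbers $c_{am}^v$ vanishes for $a<n\le m\le n+2j$. Hence (\ref{kv}), (\ref{cam}), (\ref{trunc}) and Lemma \ref{growth} give
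$$
\|\kappa[\hat\sigma]-\p w1_{[0,bn]}\|\le C(r\beta^2)^{2j}+Cn\sqrt\gamma.
$$
Let $\mu'$ be the restriction of $\mu$ to $\{\max x_i>bn\}$, and let $\gamma'\le\gamma$ be its mass. On $(bn,\infty)$ we have $\kappa[\mu']=\p w$. On $[0,bn]$, Lemma \ref{rare} gives $|\kappa[\mu']|\le\sqrt{n\gamma}\,|\p|w$.

So the probability measure $\sigma'=(1-\gamma')\hat\sigma+\mu'$ satisfies $\kappa[\sigma']=\p w+\g$, where $\|\g\|$ decays faster than every power of $n$. As $\sigma'$ has mass one, $\int\g\,\p^T=0$. For large $n$, Lemma \ref{correct} provides a probability measure $\sigma''$ with $\kappa[\sigma'']=\p w-(1-\delta)\g/\delta$. Then
$$
\sigma=(1-\delta)\sigma'+\delta\sigma''\qquad\text{satisfies}\qquad\kappa[\sigma]=\p w.
$$
By Lemma \ref{lift} it defines an invariant ensemble with Gaussian averages. The construction does not involve $\rho$.

\emph{Step 4: the variance.} Let $f(t)=\log(1+\rho t/n)$ and
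$$
m_\pm=\int\sum_if(x_i)\,d\sigma^{v_\pm}-\int fKw.
$$
The mean of $\sum f(x_i)$ under $\sigma$ is $\int fKw$. By Jensen's inequality,
\begin{equation}\label{varlow}
\Var\,\mathcal I_n(\rho)\ge(1-\delta)^2(1-\gamma')\,\frac{m_+^2+m_-^2}2.
\end{equation}
The first term in $m_\pm$ equals $\int f\,\p\cdot\kappa[\sigma^{v_\pm}]$. Replacing $\kappa[\sigma^{v_\pm}]$ by ${\bf k}^{v_\pm}$ changes it by $o(1)$, locally uniformly in $\rho$. On $[0,bn]$ this follows from (\ref{trunc}). On $(bn,\infty)$, H\"older's inequality bounds the change by $C\gamma^{1/4}\sum_{a<n}(\int f^4p_a^2w)^{1/4}\le C\rho n\gamma^{1/4}$, where we used $0\le f\le\rho t/n$ and (\ref{rec}). Thus
\begin{equation}\label{msum}
m_\pm=\sum_{i=1}^n\sum_{l\ge0}r^{i+l}\,c^{v_\pm}_{n-i,n+l}\int fp_{n-i}p_{n+l}\,w+o(1).
\end{equation}
For $a<n$ the norm of $tp_a$ in $L^2(w)$ is at most $4n$. So the integrals in (\ref{msum}) are bounded by $4\rho$ and are $4$-Lipschitz in $\rho$. By (\ref{cam}) we may pass to the limit term by term, and the convergence is locally uniform in $\rho$.

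On the support of $v_\pm$ we have $p_n=\pm p_{n-1}$, by (\ref{Jt}). The sequences $l\mapsto p_{n+l}$ and $l\mapsto\pm p_{n-1-l}$ therefore agree there at $l=-1$ and $l=0$. For bounded $l$, both satisfy $z_{l+1}+z_{l-1}=(t/n-2)z_l$ up to errors $O(1/n)$ in the coefficients. Hence $p_{n+l}\mp p_{n-1-l}\to0$ in $L^2(v_\pm)$, and
$$
c^{v_\pm}_{n-i,n+l}\longrightarrow\pm\delta_{l,i-1}.
$$
Next, (\ref{rec}) shows that for every polynomial $F$
$$
\int F(t/n)\,p_{n-i}p_{n+l}\,w\longrightarrow\frac1\pi\int_0^\pi F(2+2\cos\varphi)\cos\big((i+l)\varphi\big)\,d\varphi.
$$
This extends to continuous $F$ of polynomial growth, by the method of moments applied to the rescaled positive measures $(p_{n-i}\pm p_{n+l})^2w$. We have $1+\rho(2+2\cos\varphi)=(1+2q\cos\varphi+q^2)/(1-q)^2$. So for $F(x)=\log(1+\rho x)$ the limit is $(-1)^{k-1}q^k/k$ with $k=i+l$. It follows that
$$
m_\pm\longrightarrow\pm\sum_{i\ge1}\frac{(rq)^{2i-1}}{2i-1}=\pm\artanh(rq).
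$$
The right side of (\ref{varlow}) thus tends to $(1-\delta)^2\artanh^2(rq)$, locally uniformly in $\rho$. Finally, let $r=r_n\to1$ and $\delta=\delta_n\to0$ sufficiently slowly, and take ${\bf H}_n={\bf G}$ for the finitely many remaining $n$. This gives one sequence with $\liminf\Var\,\mathcal I_n(\rho)\ge\chi(\rho)^2$ for every $\rho$.
\end{proof}

The theorem also determines, up to a term independent of $\rho$, how far the outage rate can fall below the ergodic rate. For $0<\epsilon<1/2$ let
$$
\Delta_n=\E\,\mathcal I_n(\rho)-\sup\{R:\PP(\mathcal I_n(\rho)<R)\le\epsilon\}.
$$
For the Rayleigh channel, the limit of $\Delta_n$ is of order $\sqrt{\log\rho}$ when $\rho$ is large.

\begin{cor}
If every ${\bf H}_n$ has Gaussian averages, then
$$
\limsup_{n\to\infty}\Delta_n\le\tfrac14\log(1+4\rho)+\log(1/\epsilon).
$$
For the sequence of Theorem \ref{main}\textup{(ii)}, $\Delta_n\to\frac14\log(1+4\rho)$.
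\end{cor}

\begin{proof}
The bound follows from (\ref{cosh}), Markov's inequality and $\cosh\chi<e^\chi$. The limit follows from the two-point limit law.
\end{proof}

\section{Outage Exponents}\label{outage}

\noindent We now fix $n$ and let $\rho\to\infty$. Following \cite{ZT}, we say that ${\bf H}$ has \emph{tradeoff} $d$ if for every non-integer $r\in(0,n)$
$$
d(r)=\lim_{\rho\to\infty}\frac{-\log\PP\big(\det({\bf I}+\rho{\bf HH^*})\le\rho^r\big)}{\log\rho}\in[0,\infty].
$$
The tradeoff of ${\bf G}$ interpolates linearly between the points $(k,(n-k)^2)$.

\begin{theorem}\label{dmt}
A function $d:(0,n)\setminus\mathbb Z\to[0,\infty]$ is the tradeoff of an ensemble with Gaussian averages if and only if
\begin{itemize}
\item[(a)] $d(r)=n-r$ for $n-1<r<n$;
\item[(b)] $d(r)/(n-r)$ is nonincreasing;
\item[(c)] $d(r)/(k-r)$ is nondecreasing on $(k-1,k)$ for $k=1,\ldots,n$.
\end{itemize}
\end{theorem}

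\begin{proof}
Put $s=n-r$ and $D(s)=d(n-s)$. In terms of the eigenvalues $x_i$ of ${\bf W}$, the outage probability is
$$
\Pi(\rho,s)=\PP\Big(\prod_i(\rho^{-1}+x_i)\le\rho^{-s}\Big).
$$
The three conditions say that $D(s)=s$ on $(0,1)$, that $D(s)/s$ is nondecreasing, and that $D(j+\varphi)/\varphi$ is nonincreasing in $\varphi\in(0,1)$ for $j=0,\ldots,n-1$.

\emph{Necessity.} The mean eigenvalue density is $Kw$. So the probability that $\max x_i>\log^2\rho$ decays faster than every power of $\rho$, and we may discard this event. By (\ref{ratio}) and the Gaussian integral used to prove it,
$$
\E\det({\bf I}+\rho{\bf W})^{-1}=\int_0^\infty\frac{t^{n-1}e^{-t}}{(n-1)!\,(1+\rho t)^n}\,dt\le\rho^{-n}\log(1+\rho).
$$
Hence $\Pi(\rho,s)\le\rho^{-s}\log(1+\rho)$. If $s<1$ and $\rho$ is large, outage occurs as soon as $\min x_i\le\epsilon:=\rho^{-s}(2\log^2\rho)^{-n}$. This has probability at least $n^{-1}\int_0^\epsilon Kw=\rho^{-s+o(1)}$. So the limit in (a) exists, and has the stated value, for every ensemble with Gaussian averages.

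For $0<\theta<1$ we have $\Pi(\rho^{1/\theta},\theta s)\ge\Pi(\rho,s)$, which gives (b).

For (c), take $\theta>1$ and $0<\varphi<\varphi'<\theta\varphi\le1$. Write $\min(x_i,1)=\rho^{-\alpha_i}$. Outage at $(\rho,j+\varphi)$ implies $\sum\min(\alpha_i,1)\ge j+\varphi$. We claim that then $\sum\min(\theta\alpha_i,1)\ge j+\theta\varphi$. Let $m$ be the number of indices with $\theta\alpha_i\ge1$. The claim is clear if $m>j$, and otherwise the sum is at least $m+\theta(j+\varphi-m)\ge j+\theta\varphi$. With $\rho'=\rho^{1/\theta}$ and $\rho$ large, we conclude that
$$
\prod_i(1/\rho'+x_i)\le(2\log^2\rho)^n(\rho')^{-j-\theta\varphi}\le(\rho')^{-j-\varphi'}.
$$
Thus $D(j+\varphi')\le\theta D(j+\varphi)$. Letting $\theta$ decrease to $\varphi'/\varphi$ gives (c).

\emph{Sufficiency.} We first realize the exponents for $s>1$, ignoring (\ref{def}). Let $U_1,\ldots,U_n$ be independent, with $U_i$ uniform on $[4^i,2\cdot4^i]$. Enumerate the non-integer rationals $s_l\in(1,n)$ with $D_l:=D(s_l)<\infty$. By (a) and (b), $D_l\ge s_l$. For $s_l=j+\varphi$ with $0<\varphi<1$, let $\nu_l$ be the law of
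$$
x_i=U_iT^{\alpha_i},\qquad\alpha=(\underbrace{1,\ldots,1}_{j},\varphi,0,\ldots,0),
$$
where $T$ is independent of the $U_i$ and
$$
\PP(T\le x)=\frac{x^{D_l}}{(1+\log(1/x))^2}\qquad(0<x\le1).
$$
Integration by parts gives $\E\,T^{-s_l}\le1+n$.

Given $T$, the density of $x_i$ is at most $T^{-\alpha_i}$. Since $x_{i+1}\ge2x_i$, we have $|x_i-x_k|\ge T^{\alpha_k}$ for $k\ne i$, and so $|\vec\ell_i|\le C_n\prod_{k\ne i}T^{-\alpha_k}$. All the points lie in $[0,2\cdot4^n]$. It follows that $\|\kappa[\nu_l]\|\le C'_n\E\,T^{-s_l}$, which is bounded uniformly in $l$. Let $\nu$ be a mixture, with positive weights, of all the $\nu_l$ and the law of $(U_1,\ldots,U_n)$. Then $\|\kappa[\nu]\|<\infty$.

Fix a non-integer $s>1$. The component $(U_1,\ldots,U_n)$ is never in outage. Under $\nu_l$, write $T=\rho^{-\theta}$. Outage implies $s\le\sum\min(\theta\alpha_i,1)$, and we claim that this forces $D(s)\le\theta D_l$. If $\theta\le1$, then $s\le\theta s_l$ and the claim follows from (b). If $\theta>1$ and $s\le s_l$, it again follows from (b). Otherwise $s=j+\varphi'$ with $\varphi<\varphi'<1$ and $\varphi'\le\theta\varphi$, and it follows from (c). So outage implies $T^{D_l}\le\rho^{-D(s)}$, an event of probability at most $\rho^{-D(s)}$. This bound is uniform in $l$, and is zero if $D(s)=\infty$.

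Conversely, if $D(s)<\infty$, then (b) and (c) provide $s_l>s$ with $D_l$ arbitrarily close to $D(s)$. Under $\nu_l$, the event $T\le1/\rho$ has probability $\rho^{-D_l+o(1)}$ and causes outage for large $\rho$. Hence $\nu$ has exponent $D(s)$.

Now let $\sigma_0$ be as in Lemma \ref{correct}, and let $E$ be the event that at least two coordinates are smaller than $\epsilon$. Then $\sigma_0(E)>0$. The function
$$
\g=\kappa[\sigma_0|_E]-\sigma_0(E)\,\kappa[\nu]
$$
satisfies $\int\g\,\p^T=0$. By Lemma \ref{rare} with $S=[0,\epsilon)$, its norm tends to zero with $\epsilon$. Fix $\epsilon$ so small that Lemma \ref{correct} applies, and put
$$
\sigma=\sigma_0|_{E^c}+\sigma_\g+\sigma_0(E)\,\nu.
$$
Then $\kappa[\sigma]=\p w$, so $\sigma$ defines an ensemble with Gaussian averages. Under the first two summands, $n-1$ coordinates are at least $\min(\epsilon,1/n)$. They cause no outage when $s>1$ and $\rho$ is large. The exponent of $\sigma$ is therefore $D(s)$ for $s>1$, and for $s<1$ it is $s$ by the first part.
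\end{proof}

In particular, the smallest possible tradeoff is $d(r)=n-r$, and the largest is infinite for all $r<n-1$. In dimension two, checking (a)--(c) gives the following family.

\begin{cor}
For every $a\in[1,\infty]$ there is a $2\times2$ channel with the Rayleigh ergodic rate for every input covariance and with $d(r)=1+a(1-r)$ for $0<r<1$. The Rayleigh channel has $a=3$.
\end{cor}

\section{Conclusion}

\noindent The formula of Tucci and Vega holds exactly when the hook representations of ${\bf H^*H}$ have their Gaussian means. Under this hypothesis the first three moments of the MMSE and the last segment of the Zheng--Tse curve keep their Gaussian values. Asymptotic normality of the mutual information can fail. Its limiting variance can be as large as $\frac1{16}\log^2(1+4\rho)$, and no larger.

\end{document}
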